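\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\sR}{\mathsf{R}}
\newcommand{\sQ}{\mathsf{Q}}
\newcommand{\nw}{\mathfrak{d}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\Res}{Res}
\DeclareMathOperator{\sgn}{sgn}

\title{\textbf{A L\'evy--Khintchine Theorem for the KP Flows\\ of the KPZ Fixed Point}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

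\begin{abstract}
The one-point distributions of the KPZ fixed point with deterministic data, and the anti-derivative of the Baik--Rains distribution, are tau functions of the KP hierarchy. We ask which other flows of the hierarchy produce probability distributions. A flow is specified by a function $\Psi$ of the spectral parameter, and KPZ time corresponds to $z^3/3$. Assume that $\Psi$ is real on an interval $I$, and is holomorphic and $o(|z|^3)$ outside two sectors around $\R\setminus I$. We prove that its flow, combined with any positive amount of KPZ time, preserves positivity if and only if $\Psi'''(z)=6\int(\lambda-z)^{-4}\nu(d\lambda)$ for a positive measure $\nu$. If a positive cubic term is added, or if $\int(1+\lambda^2)^{-1}\nu(d\lambda)=\infty$, the flow is a Markov semigroup on height profiles obeying a linear growth bound, with Fredholm determinant transition probabilities. These semigroups commute with the KPZ fixed point and preserve Brownian motions with drift in $-2I$. They include a process invariant under $1:2:\beta$ scaling for every $\beta\in(1,3]\setminus\{2\}$. The case $\beta=3$ is the KPZ fixed point.
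\end{abstract}

\section{Introduction}

The KPZ fixed point $\mathfrak h(t,x)$ is the Markov process, invariant under the $1:2:3$ scaling of height, space and time, which is expected to describe every model of the KPZ class on large scales \cite{MQR}. Quastel and Remenik \cite{QR} found that for deterministic initial data, with $\tau=\PP(\mathfrak h(t,x)\le r)$, the function $\phi=\partial_r^2\log\tau$ satisfies the Kadomtsev--Petviashvili (KP) equation
\begin{equation}\label{kp}
\partial_t\phi+\phi\partial_r\phi+\tfrac1{12}\partial_r^3\phi+\tfrac14\partial_r^{-1}\partial_x^2\phi=0,\qquad \partial_r^{-1}\phi:=\partial_r\log\tau .
\end{equation}
In this situation we say that $\tau$ solves KP. Zhang \cite{Z} proved the same for the anti-derivative of the Baik--Rains distribution \cite{BR}, which arises from Brownian initial data.

In these results $\tau$ comes from a Fredholm determinant. Its kernel is a double contour integral which depends on $(t,x,r)$ only through a ratio $F(q)/F(p)$, with $F(z)=e^{tz^3/3-xz^2-rz}$. The other flows of the KP hierarchy multiply $F$ by $e^{s\Psi(z)}$. This gives new solutions of \eqref{kp}, but there is no reason for them to be distribution functions. Two familiar multipliers do give distribution functions.

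\begin{example}\label{ex1}
\textbf{Spiked distributions} \cite{BBP,BP}. For narrow wedge data, the extra factor $1/(\lambda-z)$ replaces the wedge by a one-sided Brownian motion with drift $-2\lambda$. A whole number $N$ of such factors gives the Baik--Ben Arous--P\'ech\'e distribution with $N$ spikes.
\end{example}

\begin{example}\label{ex2}
\textbf{Baik--Rains distribution} \cite{BR,FS}. For $\lambda'<\lambda$, the factor $(z-\lambda')/(\lambda-z)$ gives two-sided Brownian data, raised by an independent exponential variable of rate $\lambda-\lambda'$. The anti-derivative in \cite{Z} appears as $\lambda'\uparrow\lambda$.
\end{example}

Both examples are discrete steps. In this paper we determine which continuous flows are probabilistic, and we construct the corresponding Markov processes. We first define the determinant.

All Brownian motions have diffusion coefficient $2$. A \emph{profile} is an upper semicontinuous function $h:\R\to[-\infty,\infty)$. It is \emph{compact} if its support $\{h>-\infty\}$ is bounded, and \emph{finite} if its support is finite. To restrict a profile to a set means to make it $-\infty$ elsewhere. We write $h^L$ for the restriction to $[-L,L]$, and $h^-(x)=h(-x)$. The narrow wedge $\nw$ is $0$ at the origin and $-\infty$ elsewhere. For $\xi_1<\dots<\xi_k$, let $f_{\xi,r}$ be the finite profile equal to $-r_l$ at $\xi_l$. Thus $X+f_{\xi,r}\le0$ means that $X(\xi_l)\le r_l$ for all $l$.

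Fix a nonempty open interval $I=(I_-,I_+)$, possibly unbounded. Let $\Omega_I$ be the complex plane with the closed sectors $|\arg(z-I_+)|\le\pi/6$ and $|\arg(I_--z)|\le\pi/6$ removed. No sector is removed at an infinite endpoint.

\begin{definition}
Put $\psi_z(x,u)=e^{zu+z^2x}$ and $\psi_z^*=1/\psi_z$. For $h$ supported in $[x_-,x_+]$ and $\re q>\re p$, let
\begin{equation}\label{chi}
\chi_h(q,p)=\int_\R du\,\psi_q(x_-,u)\,\E_{W(x_-)=u}\big[\psi^*_p(x_+,W(x_+));\ W(x)\le h(x)\text{ for some }x\big],
\end{equation}
where $W$ is a Brownian motion. This does not depend on $x_\pm$. Let $\Gamma_\pm(\alpha)=\{\re z^2=\alpha^2,\ \pm\re z>0\}$, oriented upward. Let $\Gamma_\pm=w+\Gamma_\pm(\alpha)$, where $[w-\alpha,w+\alpha]\subset I$. For compact $h,f$ define
\begin{equation}\label{D}
D_F(h,f)=\sum_{n\ge0}\frac{(-1)^n}{(n!)^2}\int_{\Gamma_+^n}\int_{\Gamma_-^n}\det[\chi_h(q_i,p_j)]\,\det[\chi_{f^-}(q_i,p_j)]\prod_{i=1}^n\frac{F(q_i)}{F(p_i)}\frac{dq_i\,dp_i}{(2\pi\mathrm i)^2}.
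\end{equation}
\end{definition}

This is a Fredholm determinant, and for $F=e^{tz^3/3}$ it equals $\PP_h(\mathfrak h(t,\cdot)+f\le0)$. The function $\chi_h$ is the Brownian hitting operator of \cite{MQR}, in the form used by Liao and Liu \cite{LL}.

\begin{definition}
A \emph{L\'evy exponent} on $I$ is a function $\Psi$, holomorphic in $\Omega_I$ and real on $I$, such that
\begin{equation}\label{LK}
\Psi'''(z)=2\gamma+6\int_{\R\setminus I}\frac{\nu(d\lambda)}{(\lambda-z)^4},\qquad \gamma\ge0,\quad \nu\ge0,\quad\int\frac{\nu(d\lambda)}{1+\lambda^4}<\infty .
\end{equation}
It has \emph{unbounded variation} if $\gamma>0$ or $\int(1+\lambda^2)^{-1}\nu(d\lambda)=\infty$. Let $\cL_I$ be the set of $e^\Psi$ with $\Psi$ a L\'evy exponent of unbounded variation. Let $\cH_I$ be the set of profiles $h\not\equiv-\infty$ such that $h(x)\le C+\max(b_1x,b_2x)$ for some $C$ and some $b_1,b_2\in-2I$.
\end{definition}

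In Example \ref{ex1}, $\nu$ is Lebesgue measure on $[\lambda,\infty)$. In Example \ref{ex2}, it is Lebesgue measure on $\R\setminus(\lambda',\lambda)$. Our main results are the following two theorems.

\begin{theorem}\label{thm1}
Let $\Psi$ be holomorphic in $\Omega_I$, real on $I$, and $o(|z|^3)$ as $z\to\infty$ in $\Omega_I$. Put $F_{s,t}=e^{s\Psi+tz^3/3}$. The following are equivalent.
\begin{enumerate}
\item[(a)] For all $s,t>0$, all compact $h\not\equiv-\infty$ and all $\xi_1<\dots<\xi_k$, the function $r\mapsto D_{F_{s,t}}(h,f_{\xi,r})$ is a probability distribution function on $\R^k$.
\item[(b)] The same holds for $h=\nw$ and $k=2$.
\item[(c)] $\Psi$ is a L\'evy exponent on $I$.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{thm2}
For every $F\in\cL_I$ there is a unique Markov kernel $P_F$ on $\cH_I$ such that, for all compact $f$,
\begin{equation}\label{kernel}
P_F\big(h,\{X:X+f\le0\}\big)=\lim_{L\to\infty}D_F(h^L,f).
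\end{equation}
These kernels have the following properties.
\begin{enumerate}
\item[(a)] $P_FP_G=P_{FG}$ for all $F,G\in\cL_I$. Hence the L\'evy exponents of unbounded variation on $I$ define Markov semigroups $(P_{e^{t\Psi}})_{t>0}$ which commute with each other and with the KPZ fixed point.
\item[(b)] If $h$ is a two-sided Brownian motion with drift $b\in-2I$ and $X\sim P_F(h,\cdot)$, then $X-X(0)$ is a two-sided Brownian motion with drift $b$.
\end{enumerate}
\end{theorem}

So the KPZ fixed point plays the role of the Gaussian part in a L\'evy--Khintchine formula. There are also analogues of the stable processes. Write $h^{(\sigma)}(x)=\sigma^{-1}h(\sigma^2x)$.

\begin{corollary}\label{stable}
Let $I=(-\infty,0)$ and $\beta\in(1,3]\setminus\{2\}$. The exponent
\[
\Psi_\beta(z)=-\frac{2(-z)^\beta}{\beta(\beta-1)(\beta-2)}
\]
defines a Markov process $\mathfrak h_\beta$ on $\cH_I$ which preserves, up to height shift, every Brownian motion with positive drift. For $\sigma>0$, the process $\sigma^{-1}\mathfrak h_\beta(\sigma^\beta t,\sigma^2x)$ started from $h$ has the finite-dimensional laws of $\mathfrak h_\beta(t,x)$ started from $h^{(\sigma)}$. The process $\mathfrak h_3$ is the KPZ fixed point.
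\end{corollary}

The dynamic exponent of $\mathfrak h_\beta$ is $\beta/2$. We also obtain new probabilistic solutions of KP, and the theorem of \cite{Z} extends to every L\'evy exponent.

\begin{corollary}\label{corkp}
Let $\Psi$ be any L\'evy exponent on $I$, let $t>0$, and let $X_t\sim P_{e^{\Psi+tz^3/3}}(h,\cdot)$.
\begin{enumerate}
\item[(a)] If $h$ is compact, then $\PP(X_t(x)\le r)$ solves KP. In particular, for every real $N\ge0$, the choice $h=\nw$, $e^\Psi=(-z)^{-N}$ gives a self-similar solution of KP which is a probability distribution function in $r$. It is the Baik--Ben Arous--P\'ech\'e distribution with a real number of spikes.
\item[(b)] If $h$ is a two-sided Brownian motion with $h(0)=0$ and drift in $-2I$, then $\PP(X_t(x)\le r)=\partial_r\tau$ for a function $\tau$ which solves KP.
\end{enumerate}
\end{corollary}

\begin{remark}
Kernels with factors of the type $e^{s/z}$, which correspond to an atom of $\nu$, have appeared for special initial data in generalized TASEPs \cite{KPS,DP} and in Bernoulli--exponential first passage percolation \cite{V}. The elementary multiplier $(\mu-z)/(\lambda-z)$ used below is modelled on the Beta polymer \cite{BC}. The interpretation of a Darboux transformation as one more nonintersecting Brownian path is used for solitons in \cite{QRo}. What is new here is the classification, and the construction of the whole commuting family for general initial data.
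\end{remark}

\begin{remark}
We always assume that $\nu$ leaves a gap $I$, so measures such as $|\lambda|^\beta d\lambda$ on the whole line are not covered. We construct transition kernels for $t>0$, and we do not study the regularity of sample paths in $t$.
\end{remark}

The main step is Section \ref{secrat}. There we realize the multiplier $(\mu-z)/(\lambda-z)$ by a Brownian motion which is reset at an exponential depth below the profile. We work with finite determinants at that stage, because they can be averaged over the random profile term by term. Sections \ref{sec2} and \ref{sec1} prove the two theorems, and Section \ref{seccor} proves the corollaries.

\section{The Determinant}

We use two known results. Let $g_x(u)=(4\pi x)^{-1/2}e^{-u^2/4x}$, and put
\begin{equation}\label{K}
K_F(x,u;x',v)=\int_{\Gamma_+}\int_{\Gamma_-}\chi_h(q,p)\frac{F(q)}{F(p)}\psi_q^*(x,u)\psi_p(x',v)\frac{dq\,dp}{(2\pi\mathrm i)^2}.
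\end{equation}

\begin{theorem}[\cite{MQR}; see \cite{LL} for contour formulas]\label{mqr}
The KPZ fixed point is a Markov process on profiles $h\not\equiv-\infty$ with $h(x)\le C(1+|x|)$. It is real-valued at positive times. Its law is continuous in the initial profile under local Hausdorff convergence of hypographs with a common growth bound. For finite $h$,
\[
\PP_h(\mathfrak h(t,\xi_l)\le r_l,\ 1\le l\le k)=\det(\mathrm I+\mathbf G-\mathbf K)_{\bigoplus_lL^2(r_l,\infty)},
\]
where $\mathbf G_{ll'}(u,v)=g_{\xi_{l'}-\xi_l}(u-v)\one_{l<l'}$ and $\mathbf K_{ll'}(u,v)=K_{e^{tz^3/3}}(\xi_l,u;\xi_{l'},v)$.
\end{theorem}

The operator $\mathbf G$ is nilpotent, and inclusion--exclusion gives $\langle\psi_p,(\mathrm I+\mathbf G)^{-1}\psi_q^*\rangle=\chi_{f^-}(q,p)$ for $f=f_{\xi,r}$. So the determinant above is $D_{e^{tz^3/3}}(h,f)$.

\begin{theorem}[\cite{QR}]\label{qr}
Let $K$ be a trace class kernel on $L^2(0,\infty)$, analytic in $(t,x,r)$ for $t>0$, with $\det(\mathrm I-K)>0$ and $\|K\|_1\to0$ as $r\to\infty$. Suppose that $\partial_rK=(\partial_u+\partial_v)K$, $\partial_tK=-\frac13(\partial_u^3+\partial_v^3)K$ and $\partial_xK=(\partial_v^2-\partial_u^2)K$. Then $\det(\mathrm I-K)$ solves KP.
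\end{theorem}

Time reversal of $W$ gives $\chi_{h^-}(q,p)=\chi_h(-p,-q)$. Together with translation, the Cameron--Martin formula and Brownian scaling, this gives the following identities, with the contours transformed accordingly:
\begin{gather}
D_F(h,f)=D_F(f^-,h^-)=D_{\check F}(h^-,f^-),\qquad \check F(z):=1/F(-z),\label{sym}\\
D_{Fe^{-c_1z-c_2z^2}}(h,f)=D_F(h,f(\cdot-c_2)-c_1)=D_F(h(\cdot+c_2)-c_1,f),\label{shift}\\
D_F(h,f)=D_{F(\cdot+w)}(h+2wx,f-2wx),\qquad D_{F(\sigma\cdot)}(h,f)=D_F(h^{(\sigma)},f^{(\sigma)}).\label{tilt}
\end{gather}
By \eqref{tilt} we may assume that $[-2,2]\subset I$ whenever this is convenient. We then say that $I$ is \emph{normalized}, and we use the contours $\Gamma_\pm(1)$.

Call $F$ \emph{admissible} if it is holomorphic and zero-free in $\Omega_I$ and, for all $A$ and $d$,
\begin{equation}\label{adm}
|F(z)|^{\sgn\re z}\le Ce^{-A|z|}
\end{equation}
for all large $z$ within distance $d$ of the cross $\{\re z^2=0\}$. For normalized $I$, write $F_m\Rightarrow F$ if $F_m\to F$ pointwise on $\Gamma_\pm(1)$ and, for each $A$, the bound \eqref{adm} holds on $\Gamma_\pm(1)$ for all large $m$ with $C$ independent of $m$.

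Compact profiles $h_j$ converge \emph{tamely} to $h$ if their supports are uniformly bounded, they have a common upper bound, and $\sup(h_j-W)\to\sup(h-W)$ for every continuous $W$. Decreasing sequences converge tamely. So do the restrictions of $h$ to increasing finite sets, when the corresponding points become dense in the graph of $h$. We call these \emph{finite approximations} of $h$. The finite sets can be required to contain prescribed points.

\begin{lemma}\label{bounds}
Let $F$ be admissible.
\begin{enumerate}
\item[(a)] The series \eqref{D} converges absolutely, does not depend on $w,\alpha$, and is continuous in $h,f$ under tame convergence.
\item[(b)] Let $b\in-2I$ and $\ell>0$. If the supports of $h,f$ have diameter at most $\ell$, and $\delta:=-\sup(h-bx)-\sup(f+bx)\ge0$, then $|1-D_F(h,f)|\le Ce^{-c\delta}$. Here $C,c>0$ depend only on $F,b,\ell$.
\item[(c)] If $F_m\Rightarrow F$, then $D_{F_m}(h,f)\to D_F(h,f)$, and (b) with $b=0$ holds for $F_m$ uniformly in large $m$.
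\end{enumerate}
\end{lemma}

\begin{proof}
Let $M=\sup h$. We claim that on $\Gamma_+(\alpha)\times\Gamma_-(\alpha)$, with an absolute constant $C$,
\begin{equation}\label{chibound}
|\chi_h(q,p)|\le C(1+\alpha^{-1})(1+x_+-x_-)(1+|q|)\,e^{(M+1)\re(q-p)}.
\end{equation}
Let $A(x,u)$ be the expectation in \eqref{chi} with $W$ started from $(x,u)$. Stopping the martingale $\psi_p^*(x,W(x))$ at the first hit gives $|A(x,u)|\le e^{-\alpha^2x-M\re p}$. For $u>M$, the function $A$ solves the backward heat equation, has Gaussian decay in $u$, and vanishes at $x=x_+$. Take a smooth cutoff $\theta(u)$ equal to $1$ below $M+\frac12$ and to $0$ above $M+1$. Differentiating $\int(1-\theta)\psi_qA\,du$ in $x$, we find
\[
\chi_h(q,p)=\int(\theta\psi_qA)(x_-,u)\,du-\int_{x_-}^{x_+}\!\!\int(2q\theta'+\theta'')\psi_qA\,du\,dx .
\]
Since $|\psi_q|=e^{\alpha^2x+u\re q}$, this proves \eqref{chibound}.

By Hadamard's inequality the $n$th term of \eqref{D} is at most $n^n\mathcal N^n/(n!)^2$, where
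\begin{equation}\label{N}
\mathcal N=C\int_{\Gamma_+(\alpha)}\int_{\Gamma_-(\alpha)}(1+|q|)^2\,|F(q)/F(p)|\,e^{(\sup h+\sup f+2)\re(q-p)}\,|dq\,dp| .
\end{equation}
As $\re(q-p)\ge2\alpha$, this gives convergence, (b) and (c), after a tilt \eqref{tilt} when necessary.

On slightly displaced contours we have $\re z^2=O(1+|z|)$, and the same argument gives $|\chi_h|\le e^{C(1+|q|+|p|)}$. By Cauchy's theorem $D_F$ is locally constant in $(w,\alpha)$, hence constant. Finally, integrating out $u$ in \eqref{chi} gives
\[
\chi_h(q,p)=\frac{e^{q^2x_--p^2x_+}}{q-p}\,\E_{W(x_-)=0}\big[e^{-pW(x_+)+(q-p)\sup(h-W)}\big].
\]
Continuity follows by dominated convergence.
\end{proof}

A \emph{rational multiplier} is a product
\begin{equation}\label{rho}
\rho(z)=\prod_{j=1}^n\frac{\mu_j-z}{\lambda_j-z},\qquad\lambda_j<\mu_j,
\end{equation}
in which the $2n$ parameters are distinct, and each $[\lambda_j,\mu_j]$ lies in $[2,\infty)$ or in $(-\infty,-2]$. We write $j\in J_+$ in the first case and $j\in J_-$ in the second.

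\begin{lemma}\label{approx}
Every $F\in\cL_I$ is admissible. If $I$ is normalized, there are rational multipliers $\rho_m$ and real constants such that $F_m=C_m\rho_me^{-c_{1,m}z-c_{2,m}z^2}\Rightarrow F$ and $c_{1,m}\to+\infty$. The parameters of $\rho_m$ can be chosen to avoid any given finite set.
\end{lemma}

\begin{proof}
Let $I$ be normalized. Let $\pi=\lambda^{-4}\nu+\frac\gamma3\delta_\infty$, a finite measure on the compact set $\{|\lambda|\ge2\}\cup\{\infty\}$. Up to a real quadratic polynomial,
\begin{equation}\label{pi}
\Psi(z)=\int\frac{\lambda z^3}{\lambda-z}\,\pi(d\lambda),\qquad\text{and}\qquad \frac{z^3}{\lambda^3(\lambda-z)}=\frac1{\lambda-z}-\frac1\lambda-\frac z{\lambda^2}-\frac{z^2}{\lambda^3}.
\end{equation}
Unbounded variation means that $\int\lambda^2\pi(d\lambda)=\infty$.

Let $z$ be large and within distance $d$ of the cross, and put $\epsilon=\sgn\re z$. Then $\epsilon\re z^3\le-|z|^3/2$, $|\re z^2|\le C|z|$ and $|\lambda-z|^2\asymp\lambda^2+|z|^2$. The integrand in \eqref{pi} equals $(\lambda^2z^3-\lambda|z|^2z^2)/|\lambda-z|^2$. Therefore
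\begin{equation}\label{diss}
\epsilon\re\Psi(z)\le|z|\Big(C-c\int\frac{\lambda^2|z|^2}{\lambda^2+|z|^2}\,\pi(d\lambda)\Big),
\end{equation}
where $C$ depends on $\pi$ only through its mass. The integral increases to $\infty$ with $|z|$, so $F$ is admissible.

Choose $\nu_m=\sum_j\one_{(\lambda_j,\mu_j)}d\lambda$, with parameters as in \eqref{rho}, such that $\pi_m=\lambda^{-4}\nu_m\to\pi$ weakly. This is possible because the intervals may overlap and may be arbitrarily short. Define $\Psi_m$ by \eqref{pi} with $\pi_m$ and the same quadratic polynomial. By the second identity in \eqref{pi}, $F_m=e^{\Psi_m}$ has the stated form, with $c_{1,m}=\int\lambda^2\pi_m(d\lambda)+\text{const}\to\infty$. The integral in \eqref{diss} for $\pi_m$ is increasing in $|z|$ and converges for fixed $|z|$. Hence $F_m\Rightarrow F$.
\end{proof}

\section{Direct Verification for Rational Multipliers}\label{secrat}

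In this section we fix $f=f_{\xi,r}$. We define a finite determinant $\Delta_\rho(h,f)$ and prove that it is positive. We then show that it equals $D_\rho(h,f)$ when $h$ lies well below the levels $r_l$.

\subsection{A finite determinant}

We work with locally bounded functions of $u$ which grow at most exponentially at $-\infty$, and which at $+\infty$ equal a finite sum of exponentials up to an error $O(e^{-Ku})$ for every $K$. Integrals of exponentials up to $+\infty$ are defined by analytic continuation in the exponent. The pairing $\langle\cdot,\cdot\rangle$ is the integral of the product in this sense. The heat flow $\partial_x=\partial_u^2$ preserves this class, the coefficient of each $\psi_z$ at $+\infty$, and the pairings with $\psi_z^*$.

At $x=\xi_l$, let $\eta_1,\dots,\eta_n$ be the basis of $\operatorname{span}\{\one_{u>r_l}e^{\lambda_ju}\}$ for which $\langle\eta_i,\psi^*_{\mu_j}\rangle=\delta_{ij}$. It exists because a Cauchy matrix is invertible. Define
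\[
S_l\varphi=\one_{u\le r_l}\varphi+\sum_j\langle\one_{u>r_l}\varphi,\psi^*_{\mu_j}\rangle\,\eta_j .
\]
This projection fixes every $\psi_{\lambda_j}$. For $n=0$ it is multiplication by $\one_{u\le r_l}$.

Let $h$ be compact with $h+f\le0$. We define functions $\Phi_1(x,u),\dots,\Phi_n(x,u)$ by evolving in $x$ from left to right.
\begin{itemize}
\item Far to the left, $\Phi_i=\psi_{\lambda_i}$ for $i\in J_+$, and $\Phi_i=0$ for $i\in J_-$.
\item They evolve by the kernel of Brownian motion killed on $\{u\le h(x)\}$.
\item At each $\xi_l$ we apply $S_l$. At $\xi_1$ we then also add $\eta_i$ to $\Phi_i$ for each $i\in J_-$.
\end{itemize}
Far to the right, let $\ell_j(\Phi)$ be the coefficient of $\psi_{\lambda_j}$ at $+\infty$ if $j\in J_+$, and let $\ell_j(\Phi)=\langle\Phi,\psi^*_{\mu_j}\rangle$ if $j\in J_-$. Put
\begin{equation}\label{Delta}
\Delta_\rho(h,f)=\det[\ell_j(\Phi_i)]_{i,j=1}^n\quad\text{if }h+f\le0,\qquad \Delta_\rho(h,f)=0\quad\text{otherwise}.
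\end{equation}

By the reflection principle, the part of $\Phi_i$ removed by killing is at most $C_Ke^{C_K(\sup h)_+}e^{-Ku}$ for $u\ge0$ and every $K$. The constants are uniform for $x$ and the support of $h$ in a bounded set. This has two consequences. First, $\Delta_\rho(h,f)$ is the limit of its values along finite approximations of $h$ that contain the $\xi_l$, since the killed kernels converge almost everywhere. Second, if $h$ is random and $\sup h$ has Gaussian upper tails, then all the functionals above, applied to products of the $\Phi_i$, commute with expectation.

We now add a factor $R(z)=(\mu-z)/(\lambda-z)$, with index $0$, and put $\kappa=\mu-\lambda$. Objects belonging to $\rho R$ carry a hat. Define the Darboux operator
\[
\cJ\Phi=\Phi+\kappa\Xi=(\partial-\lambda)\Xi,\qquad\text{where}\quad\Xi(y)=-\int_y^\infty e^{\mu(y-u)}\Phi(u)\,du .
\]
It commutes with the heat flow, and $\cJ\psi_z=\psi_z/R(z)$. Integration by parts gives
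\begin{equation}\label{moment}
\int_r^\infty e^{-zu}\cJ\Phi\,du=\frac1{R(z)}\int_r^\infty e^{-zu}\Phi\,du-\frac{\kappa e^{(\mu-z)r}}{z-\mu}\int_r^\infty e^{-\mu u}\Phi\,du .
\end{equation}
Suppose that $\sigma$ is supported in $(r_l,\infty)$ and $\langle\sigma,\psi_\mu^*\rangle=0$. Then $\cJ\sigma$ is also supported there, and
\begin{equation}\label{source}
\langle\cJ\sigma,\psi_z^*\rangle=\langle\sigma,\psi_z^*\rangle/R(z).
\end{equation}
Apply this to $\sigma=\Phi-\hat S_l\Phi$ and to $\sigma=\hat\eta_i$ with $i\ge1$. Because $\cJ\psi_\lambda=0$, both $\cJ\hat S_l\Phi$ and $\cJ\hat\eta_i$ are combinations of $e^{\lambda_1u},\dots,e^{\lambda_nu}$ on $(r_l,\infty)$. These properties characterize $S_l$ and $\eta_i$, so
\begin{equation}\label{intS}
\cJ\hat S_l=S_l\cJ,\qquad \cJ\hat\eta_i=\eta_i/R(\mu_i).
\end{equation}
Next define
\[
T_a\varphi(u)=\one_{u>a}\varphi(u)+\one_{u\le a}\,\kappa e^{\mu(u-a)}\int_{-\infty}^ae^{\lambda(a-y)}\varphi(y)\,dy .
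\]
If $\Phi$ decays faster than every exponential at $-\infty$, then
\begin{equation}\label{intT}
T_a\cJ\Phi=\cJ(\one_{u>a}\Phi).
\end{equation}
Indeed, both sides equal $\cJ\Phi$ above $a$, and both equal $\kappa e^{\mu(u-a)}\Xi(a)$ below $a$.

\subsection{Positivity}

For a finite profile $h\not\equiv-\infty$ and real $\lambda<\mu$, we define a random profile $\sR h=\max(h,Y)$. To the left of the support of $h$, put $Y=-\infty$. At each point $x$ of the support, if $Y(x-)\le h(x)$, reset $Y(x)$ to $h(x)-E_x$. Here the $E_x$ are independent exponential variables of rate $\kappa$. Apart from the resets, $Y$ moves as a Brownian motion with drift $-2\lambda$.

\begin{lemma}\label{step}
Let $\rho R$ be a rational multiplier with $\lambda\ge2$, and let $h$ be finite. Then
\[
\lim_{L\to\infty}\E\,\Delta_\rho((\sR h)^L,f)\one_{Y(L)\le0}=\Delta_{\rho R}(h,f).
\]
\end{lemma}

\begin{proof}
We may assume that $h+f\le0$, since otherwise both sides vanish. Let $\Phi_i$ belong to $(\rho,\sR h)$, and let $\hat\Phi_i$ belong to $(\rho R,h)$. Put $z_i=\lambda_i$ for $i\in J_+$ and $z_i=\mu_i$ for $i\in J_-$, and set
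\[
\varphi_0=-\kappa\cJ\hat\Phi_0,\qquad\varphi_i=R(z_i)\cJ\hat\Phi_i\quad(1\le i\le n).
\]
Let $x_1$ be the first point of the support of $h$. We claim that for $x\ge x_1$ and $u_1,\dots,u_n>u_0$,
\begin{equation}\label{KM}
\E\Big[\det[\Phi_i(x,u_j)]_{i,j=1}^n;\ Y(x)\in du_0,\ Y(\xi_l)\le r_l\text{ for }\xi_l\le x\Big]=\psi_\lambda^*(x,u_0)\det[\varphi_i(x,u_j)]_{i,j=0}^n\,du_0 .
\end{equation}
For $x<\xi_1$ the rows in $J_-$, and as many of the variables, are omitted on both sides. We check \eqref{KM} from left to right. If some $\xi_l$ is in the support of $h$, we treat $h$ first.

\emph{At $x_1$.} Let $a=h(x_1)$. Before $x_1$ we have $\hat\Phi_0=\psi_\lambda$, and $\varphi_i=\Phi_i$ for $i\ge1$ by \eqref{intS}. At $x_1$ each $\hat\Phi_i$ is multiplied by $\one_{u>a}$. A direct computation then gives $\psi_\lambda^*\varphi_0=\kappa e^{\kappa(u-a)}\one_{u\le a}$, which is the density of $Y(x_1)$. Each other $\varphi_i$ equals $\Phi_i$ plus a multiple of $\varphi_0$. So \eqref{KM} holds.

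\emph{Between the marked points.} Given $Y$, the Karlin--McGregor formula \cite{KM} shows that $\det[\Phi_i(x,u_j)]$ evolves by the kernel of $n$ Brownian motions that avoid each other and $Y$. The factor $\psi^*_\lambda$ is the Girsanov weight for the drift of $Y$. After averaging over $Y$ and removing this factor, the left side evolves by the kernel of $n+1$ nonintersecting driftless Brownian motions. So does $\det[\varphi_i(x,u_j)]$.

\emph{At a later point of the support, with height $a$.} The left side vanishes unless $u_1,\dots,u_n>a$. In that case it is unchanged for $u_0>a$, and its mass on $u_0\le a$ is redistributed with density $\kappa e^{\kappa(u_0-a)}$. On the right side, $\varphi_i$ becomes $T_a\varphi_i$ by \eqref{intT}. This has the same effect on the column $u_0$. If some $u_j\le a$ with $j\ge1$, then two columns are proportional and the determinant vanishes.

\emph{At $\xi_l$.} For $u_0\le r_l$, apply $S_l$ to both sides in each variable other than $u_0$. At $\xi_1$ we also insert the rows $\eta_i$. These vanish at $u_0$, so Laplace expansion along them preserves the identity. For $u_0>r_l$ the left side is zero. So is the right side, since its $n+1$ rows lie in an $n$-dimensional space. This proves \eqref{KM}.

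Now take $x=L$ beyond all marked points. Apply $\ell_j$ in the variable $u_j$, and integrate over $u_0=y\le0$. The expectation in the lemma becomes
\begin{equation}\label{border}
\int_{-\infty}^0\psi_\lambda^*(L,y)\det\big[\varphi_i(L,y)\ \big|\ \ell_j(\one_{u>y}\varphi_i)\big]\,dy .
\end{equation}
The columns $j\in J_+$ do not depend on $y$ or $L$. By constant row operations we can make $|J_-|+1$ rows vanish in these columns. The determinant then factors, and only those rows enter in the other columns.

Let $\varphi$ be the function in such a row. It has no growing exponential at $+\infty$, and it is $O(e^{\mu u})$ at $-\infty$. So it is bounded uniformly in $L$. For $j\in J_-$ and $y\le0$ it follows that $|\ell_j(\one_{u\le y}\varphi)|\le Ce^{-\mu_j^2L}$. Also, $\psi_\lambda^*\varphi$ is integrable and evolves by the Brownian kernel with drift $-2\lambda<0$. Hence its $L^1$ norm stays bounded, and its $L^1$ norm on $(0,\infty)$ tends to $0$. Thus \eqref{border} tends to $\det[\langle\varphi_i,\psi_\lambda^*\rangle\mid\ell_j(\varphi_i)]$.

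Letting $r\to-\infty$ in \eqref{moment} gives $\langle\cJ\hat\Phi_i,\psi_z^*\rangle=\langle\hat\Phi_i,\psi_z^*\rangle/R(z)$ for $\re z<\mu$. The pairing $\langle\hat\Phi_i,\psi_z^*\rangle$ has residue $\ell_0(\hat\Phi_i)$ at $z=\lambda$. Together with $\cJ\psi_{\lambda_j}=\psi_{\lambda_j}/R(\lambda_j)$, this gives
\[
\langle\cJ\hat\Phi_i,\psi_\lambda^*\rangle=-\ell_0(\hat\Phi_i)/\kappa,\qquad\ell_j(\cJ\hat\Phi_i)=\ell_j(\hat\Phi_i)/R(z_j).
\]
These column factors cancel the row factors in the definition of $\varphi_i$. So the limit is $\Delta_{\rho R}(h,f)$.
\end{proof}

\begin{lemma}\label{pos}
For every rational multiplier $\rho$ and compact $h$, the function $r\mapsto\Delta_\rho(h,f_{\xi,r})$ takes values in $[0,1]$. Its mixed differences in any set of distinct variables $r_l$ are nonnegative.
\end{lemma}

\begin{proof}
The property holds for $\Delta_1=\one_{h+f\le0}$, and it is preserved by averages and pointwise limits. By Lemma \ref{step}, it passes from $\rho$ to $\rho R$ when $\lambda\ge2$, first for finite $h$ and then for compact $h$. This settles the case $J_-=\emptyset$, and reduces the general case to $J_+=\emptyset$.

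If $J_+=\emptyset$, then $\ell_j(\Phi_i)$ is the pairing at $\xi_1$ of $\eta_i$ with the function obtained from $\psi^*_{\mu_j}$ by the transposed evolution, run from right to left. The transposition is Fubini's theorem when the integrals converge, and it extends by analytic continuation in the exponents. On $(r_l,\infty)$, the transpose of $S_l$ projects onto $\operatorname{span}\{\psi^*_{\mu_j}\}$ and preserves the pairings with the $\psi_{\lambda_j}$. Since $\psi^*_z(-x,u)=\psi_{-z}(x,u)$, this is the projection belonging to $\check\rho$ after the reflection $x\to-x$. The pairing with $\eta_i$ is the final coefficient of $\psi_{-\mu_i}$. Hence $\Delta_\rho(h,f)=\Delta_{\check\rho}(h^-,f^-)$, and $\check\rho$ has only positive parameters.
\end{proof}

\subsection{Identification with the Fredholm determinant}

\begin{lemma}\label{conv}
If $h$ is compact and $\sup h+\sup f<-2$, then $\Delta_\rho(h,f)=D_\rho(h,f)$, with contours $\Gamma_\pm(1)$.
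\end{lemma}

\begin{proof}
The series converges by \eqref{N}. By finite approximation we may take $h$ finite. By a vertical shift we may take $\sup h<-1$ and $\min r_l>1$. Put
\[
B(q,p)=\chi_h(q,p),\qquad C(p,q)=\chi_{f^-}(q,p)\,\rho(q)/\rho(p).
\]
Both kernels decay exponentially along the hyperbolas. Let $\Gamma_\pm'=\Gamma_\pm(\alpha)$, with $\alpha$ larger than all $|\lambda_j|,|\mu_j|$. Contour integrals in this proof include the factor $1/2\pi\mathrm i$. We will use
\begin{equation}\label{heat}
g_{x-x'}(u-u')\one_{x>x'}=\int_{\Gamma'_\mp}\psi_z(x,u)\psi_z^*(x',u')\,dz\qquad\text{for }\pm(u-u')>0 .
\end{equation}
For $x>x'$ this follows by deforming to a vertical line, and for $x\le x'$ by closing the contour.

Fix $i$. At each marked point, call the function subtracted from $\Phi_i$ the \emph{source} $\sigma$ at that point. Then $\Phi_i$ is its initial free solution minus the heat evolutions of the earlier sources. Let $U(p)$ be the sum of $\langle\sigma,\psi_p^*\rangle$ over the sources due to $h$. Let $V(q)$ be the sum of $\langle\sigma,\psi_q^*\rangle$ over the sources due to $f$. By the definition of $S_l$,
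\begin{equation}\label{out}
\ell_j(\Phi_i)=\delta_{ij}-\Res_{\lambda_j}V\quad(j\in J_+),\qquad \ell_j(\Phi_i)=\delta_{ij}-U(\mu_j)\quad(j\in J_-).
\end{equation}

We first compute the response of each group of points on its own.
\begin{itemize}
\item An incoming solution $\psi_q$ which meets only $h$ produces $U=B(q,\cdot)$, by decomposing at the first hit.
\item An incoming $\psi_p$ which meets only the operators $S_l$ produces $V=C(p,\cdot)$. To see this, apply the Darboux operators of all $n$ factors. By \eqref{intS}, each $S_l$ becomes killing above $r_l$, and the incoming solution becomes $\psi_p/\rho(p)$. The response is then $\chi_{f^-}(q,p)/\rho(p)$. By \eqref{source} it is also $V(q)/\rho(q)$.
\item An incoming $\psi_{\lambda_i}$ is fixed by every $S_l$, and produces $V=0$.
\item Since $\Res_{p=\mu_i}S_1\psi_p=-\eta_i$, adding $\eta_i$ at $\xi_1$ produces $V=-\Res_{p=\mu_i}C(p,\cdot)$.
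\end{itemize}
The sources due to $h$ lie below $-1$, and those due to $f$ lie above $1$. So \eqref{heat} writes the field that each group receives from the other as a superposition of the $\psi_z$. By linearity,
\begin{equation}\label{UV}
\begin{aligned}
U(p)&=\one_{i\in J_+}B(\lambda_i,p)-\int_{\Gamma_+'}V(q)B(q,p)\,dq,\\
V(q)&=-\one_{i\in J_-}\Res_{p=\mu_i}C(p,q)-\int_{\Gamma_-'}U(p)C(p,q)\,dp .
\end{aligned}
\end{equation}

Now move the contours in \eqref{D}, using
\[
\int_{\Gamma_+(1)}=\int_{\Gamma_+'}-\sum_{j\in J_+}\Res_{\lambda_j},\qquad\int_{\Gamma_-(1)}=\int_{\Gamma_-'}+\sum_{j\in J_-}\Res_{\mu_j}.
\]
This gives $D_\rho=\det(\mathrm I-BC)$, where $B$ and $C$ now act between $L^2(\Gamma_+')\oplus\mathbb C^{J_+}$ and $L^2(\Gamma_-')\oplus\mathbb C^{J_-}$. The new entries of $B$ are its values at $\lambda_j,\mu_j$. The new entries of $C$ are the signed residues above.

Equivalently, $D_\rho$ is the determinant of the operator $\mathcal M(v,u)=(v+uC,\,u+vB)$ on row vectors. We use the Hilbert--Schmidt regularized determinant. No correction terms arise, because the diagonal blocks of $\mathcal M-\mathrm I$ vanish. The block of $\mathcal M$ on the two contours has determinant equal to the series \eqref{D} on $\Gamma_\pm'$. This is independent of large $\alpha$, and it tends to $1$ as $\alpha\to\infty$ by \eqref{N}. So it equals $1$, and $D_\rho$ is the determinant of the $n\times n$ Schur complement.

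Put $\epsilon_j=\mp1$ for $j\in J_\pm$. Take the vector with contour components $(V,U)$ and finite component $\epsilon_ie_i$. By \eqref{UV}, its image under $\mathcal M$ has zero contour components. By \eqref{UV} and \eqref{out}, the finite component of the image is $\sum_j\epsilon_j\ell_j(\Phi_i)e_j$. Hence the Schur complement is $[\epsilon_i\epsilon_j\ell_j(\Phi_i)]$, and its determinant is $\Delta_\rho(h,f)$.
\end{proof}

\section{Proof of Theorem \ref{thm2}}\label{sec2}

Until Step 5 we allow the profile $-\infty$ as an absorbing state.

\medskip\noindent\textbf{Step 1: positivity.} Normalize $I$, and take $F_m$ from Lemma \ref{approx}. For finite $f$, put $f_m=f(\cdot-c_{2,m})-c_{1,m}$. Since $c_{1,m}\to\infty$, identity \eqref{shift} and Lemma \ref{conv} give
\begin{equation}\label{pre}
D_{F_m}(h,f)=\Delta_{\rho_m}(h,f_m)
\end{equation}
for compact $h$, once $m$ is large in terms of $\sup h+\sup f$.

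By Lemmas \ref{pos} and \ref{bounds}, the functions $r\mapsto D_F(h,f_{\xi,r})$ are the continuous distribution functions of a consistent family of laws on $[-\infty,\infty)^k$. By \eqref{sym}, the same is true with the roles of $h$ and $f$ exchanged. Using finite approximations, we see that $D_F$ is decreasing in both arguments and satisfies the union bound
\begin{equation}\label{union}
0\le D_F(h,f)-D_F(h\vee h',f)\le1-D_F(h',f),
\end{equation}
and likewise in $f$. By \eqref{sym} and \eqref{pre}, the bound \eqref{union} also holds for $F_m$, once $m$ is large in terms of the suprema of the profiles.

For arbitrary profiles define $D_F(h,f)=\lim_LD_F(h^L,f^L)$. This is a decreasing limit, and it is also the limit along finite approximations of either argument.

We record one consequence. Suppose that $h\le C-|x|$, that $f$ is compact, that $G_m\Rightarrow F$, and that \eqref{union} holds for $G_m$ on compact restrictions of $h$ for large $m$. Cutting $h$ into unit intervals and using Lemma \ref{bounds}(c), we get $0\le D_{G_m}(h^L,f)-D_{G_m}(h^{L'},f)\le C'e^{-cL}$ for $L'\ge L$, uniformly in large $m$. Therefore
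\begin{equation}\label{loc}
D_{G_m}(h^{L_m},f)\to D_F(h,f)\qquad\text{whenever }L_m\to\infty .
\end{equation}
If $G_m\in\cL_{(-2,2)}$, then $L_m=\infty$ is allowed.

\medskip\noindent\textbf{Step 2: the kernel.} Let $h\le C+\max(b_1x,b_2x)$ with $b_1\le b_2$. Choose $b_1'<b_1$ and $b_2'>b_2$ in $-2I$, and put $f=-r-\max(b_1'x,b_2'x)$. Let $h_j$ and $f_k$ be the restrictions to $[j,j+1]$ and $[k,k+1]$. Apply Lemma \ref{bounds}(b), with $b\in(b_2,b_2')$ if $j\ge0$ and with $b\in(b_1',b_1)$ if $j<0$. For $r\ge0$ we obtain
\begin{equation}\label{tail}
1-D_F(h,f)\le\sum_{j,k}\big(1-D_F(h_j,f_k)\big)\le\sum_{j,k}Ce^{-c(r+|j|+|k|)}\le C'e^{-cr}.
\end{equation}
The same estimate shows that $D_F(h^L,f)\to D_F(h,f)$ uniformly over compact $f$ with a common support and upper bound. So $D_F(h,\cdot)$ is continuous under tame convergence.

Kolmogorov's theorem now gives a process indexed by $\mathbb Q$ with distribution functions $D_F(h,f_{\xi,r})$. Let $X$ be its upper semicontinuous envelope. By \eqref{tail}, almost surely
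\begin{equation}\label{growth}
X(x)\le C''+\max(b_1'x,b_2'x)\quad\text{for some random }C''.
\end{equation}
If $f$ is compact and $e^f$ is continuous, the event $X+f\le0$ is determined by the original process on $\mathbb Q$. Hence $\PP(X+f\le0)=D_F(h,f)$.

Any compact $f$ is a decreasing limit of such profiles $f^{[j]}$, and then $\sup(X+f^{[j]})\downarrow\sup(X+f)$. Since $D_F(h,f-r)$ is continuous in $r$, the formula holds for all compact $f$. By truncation it holds for all profiles $f$. In particular $X$ agrees almost surely with the original process on $\mathbb Q$. The events $\{X+f\le0\}$ form a generating $\pi$-system, so $P_F$ is unique and is measurable in $h$.

For compact $h$, any $b_1=b_2\in-2I$ is allowed in \eqref{growth}. So $X$ decays linearly at both ends if $0\in I$, and $X\le C''-|x|$ if $I$ is normalized.

\medskip\noindent\textbf{Step 3: the reset identity.} Let $F\in\cL_I$ and $I_-<\lambda<\mu$. We claim that for finite $h$ and every profile $f$,
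\begin{equation}\label{star}
\E\,D_F(\sR h,f)=D_{FR}(h,f).
\end{equation}
The construction of $\sR$ is covariant under \eqref{tilt}, so we may assume that $[-2,2]\subset I\cap(-\infty,\lambda)$. It is enough to treat finite $f$. We have $0\le\Delta\le1$ and $\PP(Y(L)>0)\to0$. By Lemma \ref{step} we can therefore choose $L_m\to\infty$ such that
\[
\big|\E\,\Delta_{\rho_m}((\sR h)^{L_m},f_m)-\Delta_{\rho_mR}(h,f_m)\big|\le1/m .
\]
For large $m$ the second term is $D_{F_mR}(h,f)$, which tends to $D_{FR}(h,f)$. Almost surely $\sR h\le C-|x|$ for some $C$. By \eqref{pre} and \eqref{loc}, the random variable in the first term tends to $D_F(\sR h,f)$. Bounded convergence proves \eqref{star}. By \eqref{sym} there is a mirror image of \eqref{star} for $\lambda<\mu<I_+$.

\medskip\noindent\textbf{Step 4: the semigroup law.} Normalize $I$, and consider all $F,G\in\cL_{(-2,2)}$. Let $X\sim P_F(h,\cdot)$ and $Z^-\sim P_G(f^-,\cdot)$ be independent. By \eqref{sym},
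\[
C_{F,G}(h,f):=\PP(X+Z\le0)=\E\,D_G(X,f)=\E\,D_F(h,Z).
\]
Call $(F,G)$ \emph{good} if $C_{F,G}=D_{FG}$ on finite profiles. By finite approximation, the identity then holds for every $h$ in the state space and every compact $f$, and this says that $P_FP_G=P_{FG}$. Goodness is symmetric in $F$ and $G$, by \eqref{sym}.

The pair $(e^{tz^3/3},e^{t'z^3/3})$ is good by Theorem \ref{mqr}. If $(F,G)$ is good and $\lambda\ge2$, two applications of \eqref{star} give
\[
C_{FR,G}(h,f)=\E\,D_F(\sR h,Z)=\E\,D_{FG}(\sR h,f)=D_{FRG}(h,f).
\]
So $(FR,G)$ is good. The same holds for factors with $\mu\le-2$ by reflection, and for factors $e^{-c_1z-c_2z^2}$ by \eqref{shift}. Hence any two multipliers of the form $F_me^{z^3/m}$, with $F_m$ as in Lemma \ref{approx}, form a good pair.

Fix $G$ of this form, and let $F_me^{z^3/m}\Rightarrow F$. Since $Z\le C-|x|$, \eqref{sym} and \eqref{loc} give $D_{F_me^{z^3/m}}(h,Z)\to D_F(h,Z)$ almost surely. Also $D_{F_me^{z^3/m}G}(h,f)\to D_{FG}(h,f)$. Thus $(F,G)$ is good. The same limit in the second argument proves (a).

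\medskip\noindent\textbf{Step 5: no mass is lost.} Let $B$ be a two-sided Brownian motion with drift $-2\lambda$ and $B(0)=0$. Put
\[
\sQ h(x)=\sup_{y\le x}\big(h(y)+B(x)-B(y)\big).
\]
For finite $h$, drive $Y$ by $B$. Then $\sQ h-\sum_xE_x\le\sR h\le\sQ h$. Let $\mu\to\infty$ in \eqref{star}. Constant factors in the multiplier do not matter, so we obtain
\begin{equation}\label{Q}
\E\,D_F(\sQ h,f)=D_{F/(\lambda-z)}(h,f).
\end{equation}
Let $X\sim P_F(\nw,\cdot)$ be independent of $B$. For finite $f$, exchanging two suprema and reversing $B$ gives $\PP(\sQ X+f\le0)=\E\,D_F(\nw,(\sQ f^-)^-)$. By \eqref{sym} and \eqref{Q},
\begin{equation}\label{comm}
\PP(\sQ X+f\le0)=D_{F/(\lambda-z)}(\nw,f)=\E\,D_F(\sQ\nw,f).
\end{equation}

Now take $\lambda\in I$, and tilt so that $\lambda=0$. Then $\PP(\sQ X(x)\le\sqrt x)$ equals
\[
\sum_{n\ge0}\frac{(-1)^n}{(n!)^2}\iint\det\Big[\frac1{q_i-p_j}\Big]^2\prod_i\frac{p_iF(q_i)}{q_iF(p_i)}e^{-(q_i-p_i)\sqrt x-(q_i^2-p_i^2)x}\frac{dq_i\,dp_i}{(2\pi\mathrm i)^2},
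\]
where both contours cross the real axis to the left of $0$. Move the $q$ contour across $0$ to $\Gamma_+(\alpha)$, with $\alpha$ small. Then move the $p$ contour to $\Gamma_-(x^{-1/2})$. At most one $q_i$ takes the residue, since otherwise the determinant vanishes. Every $q_i$ on the contour contributes a factor $e^{-\alpha^2x}$, while $|q_i-p_j|^{-1}\le\sqrt x$. By Hadamard's inequality, as $x\to\infty$ the sum is
\[
1+F(0)\int_{\Gamma_-(x^{-1/2})}\frac{e^{p\sqrt x+p^2x}}{pF(p)}\frac{dp}{2\pi\mathrm i}+o(1)\ \longrightarrow\ 1+\int_{\Gamma_-(1)}\frac{e^{p+p^2}}{p}\frac{dp}{2\pi\mathrm i}=\PP(B(1)\le1).
\]

On the other hand, $X$ decays linearly at both ends. So on the event $X\not\equiv-\infty$, the supremum of $X-B$ is finite and attained, and
\begin{equation}\label{far}
\sQ X(x)=B(x)+\sup(X-B)\qquad\text{for all large }x .
\end{equation}
With $\theta=\PP(X\equiv-\infty)$, the limit above therefore equals $\theta+(1-\theta)\PP(B(1)\le1)$. Hence $\theta=0$. Every $h\not\equiv-\infty$ lies above a translate of $\nw$. By monotonicity of $D_F$, we get $P_F(h,\cH_I)=1$.

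\medskip\noindent\textbf{Step 6: Brownian invariance.} Tilt so that $b=0$. For $n\le\infty$, let $X_n$ be obtained by applying $P_F$ to the restriction of $B$ to $\{x\ge-n\}$. By \eqref{comm} and translation invariance, $X_n$ has, up to a random height shift, the finite-dimensional laws of $\sQ X(n+\cdot)$. By \eqref{far}, its values at finitely many given points are finite with probability tending to one, and its increments converge in law to those of $B$.

The distribution functions of $X_n$ decrease to those of $X_\infty$. So $X_\infty$ is finite on $\mathbb Q$ and has Brownian increments there. It is the upper semicontinuous envelope of these values, which proves (b). \qed

\section{Proof of Theorem \ref{thm1}}\label{sec1}

If (c) holds, then $F_{s,t}\in\cL_I$ and $P_{F_{s,t}}=P_{F_{s,t/2}}P_{e^{tz^3/6}}$. The KPZ fixed point is real-valued at positive times, so (a) follows from Theorem \ref{thm2}. Clearly (a) implies (b).

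Assume (b). By \eqref{shift} and \eqref{tilt} we may take $0\in I$. Take $s=t$, so that $F=e^{s\Theta}$ with $\Theta=\Psi+z^3/3$, and take $0<\xi_1<\xi_2$. We have $\chi_\nw(q,p)=1/(q-p)$, and for $f=f_{\xi,r}$,
\begin{equation}\label{two}
\chi_{f^-}(q,p)=\sum_{l=1}^2\int_{r_l}^\infty(\psi_p\psi_q^*)(\xi_l,u)\,du-\int_{r_1}^\infty\!du\int_{r_2}^\infty\!dv\;\psi_p(\xi_1,u)\,g_{\xi_2-\xi_1}(u-v)\,\psi_q^*(\xi_2,v).
\end{equation}
Deform the $q$ contour to the pair of rays $\Sigma$ leaving a point $a\in(0,I_+)$ at angles $\pm\pi/5$. Deform the $p$ contour to rays leaving a point of $(I_-,0)$ at angles $\pm2\pi/3$. The cubic term justifies both deformations. On the new contours $\re\Theta(q)$ is bounded above and $\re\Theta(p)$ is bounded below. Also, \eqref{two} has Gaussian decay there, and for $q$ anywhere to the right of $\Sigma$.

By Cauchy's theorem we may therefore replace each $F(q_i)$ in \eqref{D} by $F(q_i)-1$. The $n$th term is then $O(s^n)$, with constants summable by Hadamard's inequality. The term $q^3/3$ drops out of the first order for the same reason. Thus
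\[
D_F(\nw,f)=1-s\iint\frac{\Psi(q)\chi_{f^-}(q,p)}{q-p}\frac{dq\,dp}{(2\pi\mathrm i)^2}+O(s^2).
\]
The mixed differences in $r_1,r_2$ are nonnegative. Divide them by $s$ and let $s\downarrow0$. By \eqref{two}, for all $u,v$,
\[
0\le\iint\frac{\Psi(q)\psi_p(\xi_1,u)\psi_q^*(\xi_2,v)}{q-p}\frac{dq\,dp}{(2\pi\mathrm i)^2}=\int_\Sigma\Psi(q)\psi_q^*(\xi_2,v)\Big(\int_{-\infty}^0e^{qy}g_{\xi_1}(u-y)\,dy\Big)\frac{dq}{2\pi\mathrm i}.
\]
Take $u<0$ and let $\xi_1\downarrow0$. The inner integral is bounded by $1$ and tends to $e^{qu}$. Hence
\[
H(x,y):=\int_\Sigma\Psi(q)e^{yq-xq^2}\frac{dq}{2\pi\mathrm i}\ge0\qquad\text{for all }x>0,\ y\in\R .
\]

Equivalently, $\int_\Sigma\Psi(q)g_t(w-q)\,dq/2\pi\mathrm i$ is a nonnegative solution of the heat equation for $t>0$, $w\in\R$. Widder's theorem \cite{W} says that every such solution has the form $\int g_t(w-\lambda)\nu_+(d\lambda)$ with a positive measure $\nu_+$. So $H(x,y)=\int e^{y\lambda-x\lambda^2}\nu_+(d\lambda)$.

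For $y>0$, let $x\downarrow0$ in $H(x,-y)$. Then multiply by $y^4e^{yz}$, with $z<a$ real, and integrate in $y$. This gives
\begin{equation}\label{cauchy}
24\int_\Sigma\frac{\Psi(q)}{(q-z)^5}\frac{dq}{2\pi\mathrm i}=\int\nu_+(d\lambda)\int_0^\infty y^4e^{-y(\lambda-z)}\,dy .
\end{equation}
The left side is finite, and $H$ does not depend on $a$. So $\nu_+$ is supported in $[I_+,\infty)$, and \eqref{cauchy} equals $24\int(\lambda-z)^{-5}\nu_+(d\lambda)$.

By \eqref{sym}, the function $-\Psi(-z)$ also satisfies (b). This gives a positive measure $\nu_-$ on $(-\infty,I_-]$, and the corresponding formula on the mirror contour. Put $\nu=\nu_++\nu_-$. Cauchy's formula between the two contours gives $\Psi''''(z)=24\int(\lambda-z)^{-5}\nu(d\lambda)$. Therefore, with real coefficients $a_j$,
\[
\Psi(z)=\sum_{j=0}^3a_jz^j+\int\frac{z^4\,\nu(d\lambda)}{\lambda^4(\lambda-z)},\qquad\frac{\operatorname{Im}\Psi(\mathrm iy)}{y^3}=\frac{a_1}{y^2}-a_3+\int\frac{y^2}{\lambda^2+y^2}\frac{\nu(d\lambda)}{\lambda^4}.
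\]
The last expression tends to $0$ as $y\to\infty$. By monotone convergence, $\int\lambda^{-4}\nu(d\lambda)=a_3<\infty$. Hence $\Psi$ is a quadratic polynomial plus $\int z^3\lambda^{-3}(\lambda-z)^{-1}\nu(d\lambda)$. This is \eqref{LK} with $\gamma=0$. \qed

\section{Proof of the Corollaries}\label{seccor}

\begin{proof}[Proof of Corollary \ref{stable}]
We have $\Psi_3=z^3/3$. For $\beta<3$,
\[
\Psi_\beta'''(z)=2(-z)^{\beta-3}=\frac{12}{\Gamma(1+\beta)\Gamma(3-\beta)}\int_0^\infty\frac{\lambda^\beta\,d\lambda}{(\lambda-z)^4}.
\]
Since $\beta>1$, this exponent has unbounded variation, and Theorem \ref{thm2} applies. The scaling follows from \eqref{tilt} and $\Psi_\beta(\sigma z)=\sigma^\beta\Psi_\beta(z)$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{corkp}]
Let $F=e^{\Psi+tz^3/3}$.

(a) Equation \eqref{kp} is invariant under the Galilean change of variables given by \eqref{shift} and \eqref{tilt}, so we may assume that $0\in I$. For $f=f_{x,r}$ we have $\chi_{f^-}(q,p)=\int_r^\infty(\psi_p\psi_q^*)(x,u)\,du$. So $D_F(h,f)=\det(\mathrm I-K)$ on $L^2(0,\infty)$, with $K(u,v)=K_F(x,u+r;x,v+r)$.

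By \eqref{K} and \eqref{chibound}, $K$ is an absolutely convergent integral of rank one operators. It is analytic in $(t,x,r)$, it tends to $0$ as $r\to\infty$, and it satisfies the three relations in Theorem \ref{qr}. As at the start of Section \ref{sec1}, the determinant is a probability distribution function on $\R$. It is entire in $r$, so it is positive. Hence it solves KP.

The exponent $-N\log(-z)$ corresponds to $\nu=N\,d\lambda$ on $[0,\infty)$. Its self-similarity follows from \eqref{tilt}.

(b) We use the shift argument of \cite{BR,FS}. Write the drift as $-2\lambda$, and let $\lambda'=\lambda-\kappa\in I$ with $\kappa>0$. Let $B'$ be an independent Brownian motion with drift $-2\lambda'$, and put $\sQ'h(x)=\sup_{y\ge x}(h(y)+B'(x)-B'(y))$.

The mirror image of \eqref{Q} says that $\sQ'$ multiplies $F$ by $z-\lambda'$. It extends from finite profiles to $\sQ\nw$ by monotone convergence, since $\sQ\nw$ is continuous on $[0,\infty)$. Therefore
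\[
\E\,D_F(\sQ'\sQ\nw,f)=D_{F_\kappa}(\nw,f),\qquad F_\kappa(z)=F(z)\frac{z-\lambda'}{\lambda-z}.
\]
The Brownian Burke theorem \cite{OY} states that $\sQ'B-\sQ'B(0)$ on $[0,\infty)$ is a Brownian motion with drift $-2\lambda$, independent of $E=\sQ'B(0)$, which is exponential of rate $\kappa$. So $\sQ'\sQ\nw=E+B_\kappa$, where $B_\kappa$ is independent of $E$ and is Brownian with drift $-2\lambda$ on the right and $-2\lambda'$ on the left.

Let $X^\kappa\sim P_F(B_\kappa,\cdot)$, and put
\[
\tau_\kappa=\kappa^{-1}D_{F_\kappa}(\nw,f_{x,r})=\kappa^{-1}\PP(X^\kappa(x)+E\le r).
\]
Then $\PP(X^\kappa(x)\le r)=(\kappa+\partial_r)\tau_\kappa$, and $\tau_\kappa$ solves KP by (a). As $\kappa\downarrow0$, the profiles $B_\kappa$ can be coupled so that they increase to $h$. By \eqref{sym} and monotone convergence, $X^\kappa(x)\to X_t(x)$ in law. Since $E\to\infty$ in probability, we get $\kappa\tau_\kappa\to0$.

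Move the contours across the poles $q=\lambda$ and $p=\lambda'$ to fixed contours $\lambda+\Gamma_\pm(\alpha)$. At most one $q_i$ and one $p_j$ take a residue, and each residue carries a factor $\kappa$. When both are taken, each of the two determinants in \eqref{D} has at most a simple pole at $\kappa=0$. So $\kappa\tau_\kappa$ is jointly analytic in $(\kappa,t,x,r)$ near $\kappa=0$, and it vanishes at $\kappa=0$.

Hence $\tau_\kappa\to\tau$ together with all derivatives, and $\partial_r\tau=\PP(X_t(x)\le r)$. The function $\tau$ is nonnegative, analytic, increasing and nonconstant in $r$, so it is positive. Therefore it solves KP.
\end{proof}

\end{document}
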